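\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\Le}{\mathsf{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\jump}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}

\begin{document}

\title{Iterating `Regression Anytime':\\ Convergence, Divergence, and Two Missing Monomials}
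\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The RAWBFST algorithm of Bender and Schweizer approximates one conditional expectation by local polynomial regression, with logarithmically many samples per cube. It is meant to be iterated backwards in time, but its error propagation was left open. We show that the outcome depends on the local polynomial space. With polynomials of total degree four in the plane, the iteration can blow up faster than any power of the number of time steps, already for a linear heat equation. Adding two monomials removes the instability. More generally, for serendipity and tensor product spaces in any dimension, we prove convergence with logarithmically many samples per cube and with a spatial error that does not accumulate over time. This holds for uniformly parabolic periodic problems that are semilinear, or fully nonlinear under a Cordes-type condition. Monotonicity is not required, and the uncertain volatility benchmark is covered. For smooth problems, extrapolation then solves the nonlinear equation at any prescribed polynomial rate in the total cost.
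\end{abstract}

\section{Introduction}

Least-squares Monte Carlo solves a dynamic programming equation by one empirical regression per time step. In the classical `regression now' \cite{LS} the responses are noisy, which limits the accuracy to the inverse square root of the sample size. In `regression later' \cite{GY,BSt,BPS} the responses are functions of the regressors, and this barrier disappears. Bender and Schweizer \cite{BS} made the idea generic for Euler schemes. Their algorithm, `Regression Anytime with Brute-Force SVD Truncation' (RAWBFST), uses cubes of side $h\gg\sqrt\Delta$, where $\Delta$ is the time step. It starts $L\asymp\log(1/\Delta)$ Euler steps in each cube and fits a polynomial at their end points. They prove that one conditional expectation of a smooth function, with or without derivative weights, is obtained at an arbitrarily fast polynomial rate.

The purpose of the method, however, is to be called about $1/\Delta$ times in a row. Two of the three experiments in \cite{BS} use it this way, with parameters based on a guess about the error propagation. There are three obstacles to a proof. The input of every call but the first is discontinuous, so the one-step theorem does not apply. Empirical and true norms agree only up to a factor $1+O(L^{-1/2})$, whereas Gronwall's lemma needs $1+O(\Delta)$. Finally, the second-order weight is of size $1/\Delta$, and the scheme is not monotone.

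We prove two theorems about the iteration.
\begin{itemize}
\item \emph{Convergence} (Theorem \ref{thm:conv}). Suppose the local polynomials satisfy a simple closure condition, which is automatic in dimension one. Then logarithmically many samples per cube suffice. For smooth solutions and degree $Q$, the solution, its gradient and its Hessian are computed with error $O(\Delta+h^{Q-1})$. No negative power of $\Delta$ and no Monte Carlo term appears.
\item \emph{Divergence} (Theorem \ref{thm:div}). The total degree spaces of \cite{BS} violate the condition in dimension $D\geq2$. For $D=2$, degree four and a correlated Brownian motion, the error can exceed $\exp(h^{-2})$.
\end{itemize}

Both results come from one observation. The regression reproduces polynomials, so neighboring cubes interact only through the rare samples that cross a face. These samples penalize jumps at a rate $\varepsilon=\sqrt\Delta/h$ per step, while diffusion acts at the smaller rate $\varepsilon^2$. The iteration is therefore a randomized, strongly penalized discontinuous Galerkin method. If small jumps imply closeness to a continuous piecewise polynomial, then penalty and diffusion together absorb the variance and the bias of least squares. For total degree this implication fails, and the bias can drive an unstable mode.

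Complete error analyses for backward stochastic differential equations are available for `regression now' \cite{LGW,GT,GLTV}. They need polynomially many samples per cube. The closest result for a localized `regression later' is due to Chau and Oosterlee \cite{CO}. It concerns semilinear equations, contains a statistical error of Monte Carlo order, and is conditional on the acceptance of the sample. The recent high-order analysis \cite{HJX} is also semilinear and assumes exact population minimization. For fully nonlinear equations, the convergence theory of \cite{FTW,GZZ} rests on monotonicity. We are not aware of an earlier convergence proof for a regression scheme for fully nonlinear equations with logarithmic sample sizes.

Several of our tools come from deterministic numerical analysis. Semi-Lagrangian discontinuous Galerkin schemes \cite{BoS} are the natural analogue of the iteration with exact integration, and it is classical that inexact integration can destabilize such schemes \cite{MPS}. Strong penalization is known to lead to continuous finite elements, see \cite{CCGJ}. We use the averaging argument of \cite{KP} and the serendipity spaces of \cite{AA}. As in \cite{SS}, a Cordes condition and a discrete Miranda--Talenti inequality replace monotonicity.

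Section \ref{sec:main} states and discusses the results, and Section \ref{sec:app} gives two applications. Section \ref{sec:step} analyzes a single regression step. The two theorems are proved in Sections \ref{sec:conv} and \ref{sec:div}.

\subsection*{Notation}
We work on the torus $\T=(\R/\ell\mathbb Z)^D$ with an arbitrary period $\ell$. The inner product and norm of $L^2(\T)$ are $\ip\cdot\cdot$ and $\|\cdot\|$. The Euclidean or Frobenius norm is $|\cdot|$, the spectral norm is $\|\cdot\|_2$, and $\|\cdot\|_{\infty,B}$ is the supremum norm on a set $B$. The Legendre polynomials $\Le_k$ are normalized by $\Le_k(1)=1$. Constants $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, are independent of $\Delta$, $h$ and $L$. Throughout, $\Delta$ is sufficiently small.

\section{Iterated RAWBFST: Algorithm, main results, and discussion}\label{sec:main}

\subsection{Setting of the problem}

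With $a=\sigma\sigma^\top$, consider on $[0,T]\times\T$ the equation
\begin{equation}\label{eq:pde}
\partial_tu+\mathcal Lu+f(t,x,\mathcal Du)=0,\qquad u(T,\cdot)=g,
\end{equation}
where $\mathcal Lu=b\cdot\nabla u+\frac12a:\nabla^2u$ and $\mathcal Du=(u,\sigma^\top\nabla u,\sigma^\top\nabla^2u\,\sigma)$.

\begin{ass}\label{ass:data}
The functions $b$, $\sigma$, $g$ are Lipschitz on $\T$, and $a$ is uniformly positive definite. The function $f(t,x,z_0,z_1,z_2)$ is continuous, and Lipschitz in $(z_0,z_1,z_2)$ uniformly in $(t,x)$.
\end{ass}

Let $\Delta=T/N$ and $t_i=i\Delta$. Let $\zeta$ be a standard normal vector whose components are clipped at $\pm r$. The Euler step from $x$ is $X=x+b(x)\Delta+\sigma(x)\sqrt\Delta\,\zeta$. Define $Z=(Z^0,Z^1,Z^2)$ by
\begin{gather*}
Z^0v(x)=E[v(X)],\qquad Z^1v(x)=\Delta^{-1/2}E[\zeta v(X)],\\
Z^2v(x)=\Delta^{-1}E[(\zeta\zeta^\top-I)v(X)].
\end{gather*}
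The dynamic programming equation of \cite{FTW} is $y_N=g$, $y_{i-1}=\Phi_iy_i$, with
\[
\Phi_iv=Z^0v+\Delta f(t_{i-1},\cdot,Zv).
\]
If $v$ is a polynomial, $Zv$ is available in closed form.

\subsection{The algorithm and its convergence behavior}

Fix $Q\geq2$ and a finite, downward closed set $\Lambda\subset\mathbb N_0^D$ containing all $j$ with $j_1+\dots+j_D\leq Q$. Let $\PP$ be the span of the monomials $x^j$, $j\in\Lambda$. Partition $\T$ into cubes $\Gamma$ of side $h$. On each cube, $\eta$ is the column vector of rescaled Legendre products that form an orthonormal basis of $\PP$ for the uniform distribution on $\Gamma$. Fix $\tau\in(0,1)$.

\begin{alg}\label{alg}
Set $\hat y_N=g$. For $i=N,\dots,1$ and every cube $\Gamma$:
\begin{itemize}
\item Step 1: Draw fresh independent pairs $(U_l,\zeta_l)$, $l=1,\dots,L$, with $U_l$ uniform on $\Gamma$ and $\zeta_l$ an independent copy of $\zeta$. Let $X_l\in\R^D$ be the Euler step from $U_l$.
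\item Step 2: Let $G=\frac1L\sum_l\eta(X_l)\eta(X_l)^\top$. If $\lambda_{\min}(G)\geq\tau$, let $p_i^\Gamma$ minimize $\sum_l|\hat y_i(X_l)-p(X_l)|^2$ over $p\in\PP$. Otherwise set $p_i^\Gamma=0$ (SVD truncation).
\item Step 3: On $\Gamma$, set $\hat z_{i-1}=Zp_i^\Gamma$ and $\hat y_{i-1}=\Phi_ip_i^\Gamma$.
\end{itemize}
\end{alg}

For total degree $Q$, this is the backward iteration of \cite[Section 3]{BS}, except that the state space is made finite by periodicity instead of by setting $\hat y_i=0$ far from the origin.

Let $\pi_\Delta$ be the largest probability of an SVD truncation on a cube. We say that the algorithm is \emph{calibrated at level $\rho\geq1$} if, for some $\gamma\in(0,\frac12)$,
\[
h\asymp\Delta^\gamma,\qquad L\to\infty,\qquad \pi_\Delta\lesssim\Delta^\rho,\qquad 2\rho\log(1/\Delta)\leq r^2\lesssim\log(1/\Delta).
\]
By Lemma \ref{lem:reg}, the condition on $\pi_\Delta$ holds whenever $L\geq C\rho\log(1/\Delta)$. The parameter choices in the main theorem of \cite{BS} are of this form, with the same $\rho$.

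We call $\Lambda$ \emph{conforming} if
\[
j\in\Lambda\quad\Longrightarrow\quad(\max(j_1,1),\dots,\max(j_D,1))\in\Lambda.
\]
The tensor product set $\{0,\dots,Q\}^D$ is conforming. The smallest conforming set gives the serendipity space, which for $D=2$ adds $x_1^Qx_2$ and $x_1x_2^Q$ to the polynomials of total degree $Q$. Total degree itself is conforming only for $D=1$.

\begin{ass}\label{ass:hess}
One of the following holds for all symmetric $z_2,z_2'$, uniformly in the other arguments of $f$.
\begin{enumerate}
\item[(a)] $|f(z_2)-f(z_2')|\leq\kappa_0|z_2-z_2'|$, with the constant $\kappa_0\in(0,\frac12)$ from Lemma \ref{lem:cordes}, which does not depend on $f$ or $g$. This includes all semilinear equations.
\item[(b)] $\sigma=I$, $\Lambda=\{0,\dots,Q\}^D$, and
\[
\Big|f(z_2)-f(z_2')-\frac\beta2\tr(z_2-z_2')\Big|\leq\frac\kappa2|z_2-z_2'|.
\]
Here $\kappa,\beta\geq0$, $\beta=0$ if $D\geq2$, and
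\begin{equation}\label{eq:cordes}
\kappa C_Q+\beta\,\frac{C_Q-1}2<1,\qquad C_Q=\sqrt{\frac{(Q+1)(Q+2)}{2(2Q+1)}}.
\end{equation}
\end{enumerate}
\end{ass}

We measure errors by
\begin{align*}
\mathcal E(u)^2&=\max_{0\leq i<N}E\big[\|\hat y_i-u(t_i)\|^2+\|\hat z^1_i-\sigma^\top\nabla u(t_i)\|^2\big],\\
\mathcal E_2(u)^2&=\Delta\sum_{0\leq i<N}E\|\hat z^2_i-\sigma^\top\nabla^2u(t_i)\sigma\|^2.
\end{align*}

\begin{thm}\label{thm:conv}
Let $\Lambda$ be conforming, let Assumptions \ref{ass:data} and \ref{ass:hess} hold, and let Algorithm \ref{alg} be calibrated at level $\rho\geq3$.
\begin{enumerate}
\item[(i)] If $u\in\mathcal W:=L^2(0,T;H^2)\cap H^1(0,T;L^2)$ solves \eqref{eq:pde}, then $\mathcal E(u)\to0$.
\item[(ii)] If moreover $u\in C^2([0,T];C^{Q+2})$ and $\rho\geq4$, then
\[
\mathcal E(u)+\mathcal E_2(u)\lesssim\Delta+h^{Q-1}.
\]
\end{enumerate}
For $D=1$, both statements remain true with the supremum norm of $\hat y_i-u(t_i)$.
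\end{thm}

The next theorem shows that conformity cannot simply be dropped.

\begin{thm}\label{thm:div}
Let $D=2$, $b=0$, $f=0$, and let $\sigma$ be constant with $a=\big(\begin{smallmatrix}1&\varrho\\ \varrho&1\end{smallmatrix}\big)$, $0<|\varrho|<1$. Let $\PP$ be the polynomials of total degree at most four, and let $\gamma\in(\frac14,\frac12)$. There is $c>0$ with the following property. If Algorithm \ref{alg} is calibrated at some level $\rho\geq1$ and $L\leq\Delta^{-c}$, then there is a terminal condition $g\in C^\infty(\T)$ with
\[
\limsup_{N\to\infty}\ \exp(-h^{-2})\,\|E\hat y_0\|=\infty.
\]
\end{thm}

In this example, adding $x_1^4x_2$ and $x_1x_2^4$ to the fifteen basis functions and calibrating at level four gives the error $O(\Delta+h^3)$ for every smooth $g$.

\subsection{Discussion}

\emph{Complexity.} Counting an evaluation of $b$, $\sigma$, $f$ or $g$ as one operation, the cost is $O(Nh^{-D}L)$. For $Q\geq4$ and $\gamma=1/(Q-1)$, Theorem \ref{thm:conv}(ii) gives accuracy $\mathrm{tol}$ at cost
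\[
O\big(\mathrm{tol}^{-1-D/(Q-1)}\log(1/\mathrm{tol})\big).
\]
For $Q>D+1$, this is cheaper than computing a single expectation by plain Monte Carlo. The term $h^{Q-1}$ is the order to which piecewise polynomials of degree $Q$ approximate a Hessian in the first place.

\emph{Scope and limitations.} The constants depend on $D$, and local bases remain subject to the curse of dimensionality. The proof of Theorem \ref{thm:conv} does not cover a boundary outside of which the approximation is set to zero. The divergence result does carry over to that version for $\gamma>1/3$, see Remark \ref{rem:plane}. It is an asymptotic statement: the unstable mechanism is driven by a bias of order $L^{-2}$ and need not be visible at practical step sizes. Neither theorem applies to the five-dimensional experiment of \cite{BS}, which combines total degree three with independent Brownian motions.

\section{Two applications}\label{sec:app}

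\subsection{Uncertain volatility model}

The benchmark in \cite[Section 3.2]{BS} has volatility bounds $0.1$ and $0.2$ and reference volatility $\sigma_r=0.15$. It corresponds to $D=1$, $b=0$, $\sigma=1$ and
\[
f=\tfrac12\max\big\{\tfrac79(z_2-\sigma_rz_1),\,-\tfrac59(z_2-\sigma_rz_1)\big\}.
\]
Even with exact expectations the recursion is not monotone, because the weight $1-\frac5{18}(\zeta^2-1)$ is negative for large $|\zeta|$. The parameters used in \cite{BS} are $Q=4$, $\gamma=0.4$ and a calibration at level three.

\begin{cor}
With these parameters, for every period $\ell$ and every Lipschitz payoff $g$ on $\T$, we have $\max_iE\|\hat y_i-u(t_i)\|_\infty^2\to0$, where $u$ is the viscosity solution of \eqref{eq:pde}.
\end{cor}

\begin{proof}
Assumption \ref{ass:hess}(b) holds with $\beta=\frac19$, $\kappa=\frac23$ and $C_4=\sqrt{5/3}$: the left-hand side of \eqref{eq:cordes} is less than $0.88$. The viscosity solution is Lipschitz in $x$, and of class $C^{1,2}$ for $t<T$ by the Evans--Krylov theorem. Multiplying the equation by $u_{xx}$ and integrating shows $u\in\mathcal W$. Now apply Theorem \ref{thm:conv}(i).
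\end{proof}

This includes the call spread, once it is made periodic outside an arbitrarily large interval. We do not prove the first-order rate observed for this nonsmooth payoff.

\subsection{Arbitrarily fast rates for the nonlinear problem}

The remaining bottleneck is the time discretization. It can be removed by the classical expansion and extrapolation arguments of \cite{St,TT}.

\begin{cor}
Let $\Lambda$ be conforming, let Assumptions \ref{ass:data} and \ref{ass:hess} hold, and let $b,\sigma,f,u$ be $C^\infty$. Fix $m\in\mathbb N$, $Q>2m+1$, $\gamma=m/(Q-1)$ and $\rho=2m+2$. Let $\hat y_0^{(N)}$ be the output for $N$ steps, calibrated at level $\rho$ with $L\asymp\log N$. Let $\alpha_1,\dots,\alpha_m$ solve $\sum_j\alpha_jj^{-k}=\mathbf 1_{k=0}$ for $0\leq k<m$. Then
\[
\Big(E\Big\|\sum_{j=1}^m\alpha_j\hat y_0^{(jN)}-u(0)\Big\|^2\Big)^{1/2}\lesssim N^{-m}.
\]
Hence accuracy $\mathrm{tol}$ costs $O(\mathrm{tol}^{-1/m-D/(Q-1)}\log(1/\mathrm{tol}))$, and the exponent can be made arbitrarily small.
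\end{cor}

\begin{proof}
Put $w=u+\sum_{k=1}^{m-1}\Delta^ku_k$ with smooth $u_k$. The odd moments of $\zeta$ vanish, and the even ones are Gaussian up to $O(\Delta^{\rho-1})$. By Taylor's formula, $(\Phi_iw(t_i)-w(t_{i-1}))/\Delta$ is therefore, up to $O(\Delta^m)$, a polynomial in $\Delta$ whose coefficients are smooth functions of $(t_{i-1},x)$. The constant term vanishes by \eqref{eq:pde}. The coefficient of $\Delta^k$, $1\leq k<m$, is
\[
\partial_tu_k+\mathcal Lu_k+\nabla_zf(t,x,\mathcal Du)\cdot\mathcal Du_k
\]
plus a smooth function determined by $u,u_1,\dots,u_{k-1}$. This linear operator is uniformly parabolic by Assumption \ref{ass:hess}. So we can choose smooth $u_k$ with $u_k(T)=0$, one after the other, such that these coefficients vanish. Proposition \ref{prop:stab} below gives $E\|\hat y_0^{(N)}-w(0)\|^2\lesssim\Delta^{2m}$. The weights $\alpha_j$ cancel $u_1,\dots,u_{m-1}$.
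\end{proof}

\section{One regression step as a jump penalty}\label{sec:step}

This section does not use conformity. Put
\[
\varepsilon=\sqrt\Delta/h,\qquad\delta=L^{-1/2}+r^3\varepsilon.
\]
Both tend to zero. Let $\Gamma^*$ be the cube of side $3h$ concentric with $\Gamma$. An Euler step has length $O(r\varepsilon h)$, so it takes $\Gamma$ into $\Gamma^*$.

Let $V$ be the space of functions $v$ that agree on each cube $\Gamma$ with a polynomial $v^\Gamma\in\PP$. Let $\Pi_V$ be the orthogonal projection onto $V$, and let $S=V\cap C(\T)$. Derivatives and the maps $Z$, $\Phi_i$ act on $V$ cube by cube, through $v^\Gamma$. We use freely the inverse estimates
\[
\|\nabla^kv^\Gamma\|_{\infty,\Gamma^*}\lesssim h^{-k}|\Gamma|^{-1/2}\|v\|_{L^2(\Gamma)},
\]
which also hold with a derivative of $v$ in place of $v$.

A \emph{response} is a family $\phi=(\phi_\Gamma(U,\zeta))_\Gamma$ of square integrable random variables, with $U$ uniform on $\Gamma$. Let $\hat R\phi\in V$ be the result of Step 2 with $\phi_\Gamma(U_l,\zeta_l)$ in place of $\hat y_i(X_l)$. Set
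\[
\overline\phi(x)=E\phi_\Gamma(x,\zeta)\ \ (x\in\Gamma),\qquad\tn\phi_k^2=\sum_\Gamma|\Gamma|\,(E|\phi_\Gamma|^k)^{2/k}\ \ (k=1,2).
\]
For fixed $\zeta$, the map $x\mapsto X$ is a bi-Lipschitz bijection of $\T$ with Jacobian $1+O(r\sqrt\Delta)$. For $w\in S$ we have $\tn{w(X)-w(U)}_2\lesssim r\varepsilon\|w\|$. A change of variables thus gives, for $\Psi\in L^2(\T)$ and $w\in S$,
\begin{equation}\label{eq:cov}
\tn{\Psi(X)}_2\lesssim\|\Psi\|,\qquad\ip{\overline{\Psi(X)}}w=\ip\Psi w+O(\delta)\|\Psi\|\|w\|.
\end{equation}

The point of the next lemma is that the bias is controlled by a first moment. This is much smaller than the second moment for responses that are rarely nonzero.

\begin{lem}\label{lem:reg}
We have $\pi_\Delta\lesssim e^{-L/C}$, $\|\Pi_V\overline\phi\|\lesssim\tn\phi_1$, and
\[
\|E\hat R\phi-\Pi_V\overline\phi\|\lesssim\delta\tn\phi_1,\qquad E\|\hat R\phi\|^2\lesssim\tn\phi_1^2+L^{-1}\tn\phi_2^2.
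\]
\end{lem}

\begin{proof}
The vectors $\eta(X_l)=\eta(U_l)+O(r\varepsilon)$ are bounded. Hence $EG=I+O(r\varepsilon)$, and Hoeffding's inequality, applied entrywise, bounds $\pi_\Delta$.

Let $G^\dagger=G^{-1}$ if $\lambda_{\min}(G)\geq\tau$, and $G^\dagger=0$ otherwise. On $\Gamma$, the coefficient vectors of $\hat R\phi$ and $\Pi_V\overline\phi$ are
\[
\frac1L\sum_lG^\dagger\eta(X_l)\phi_l\qquad\text{and}\qquad E[\eta(U_1)\phi_1],
\]
where $\phi_l=\phi_\Gamma(U_l,\zeta_l)$. They are bounded by $\frac CL\sum_l|\phi_l|$ and $CE|\phi_1|$, respectively. This gives the bounds on $E\|\hat R\phi\|^2$ and $\|\Pi_V\overline\phi\|$.

The mean of the first vector is $E[G^\dagger\eta(X_1)\phi_1]$. With or without truncation, $\|G^\dagger-I\|_2\lesssim\|G-I\|_2$. The conditional expectation of the right-hand side given the first sample is $O(L^{-1/2}+r\varepsilon)$. This gives the bias bound.
\end{proof}

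For $v\in V$ define the response
\[
Jv=v(X)-v^\Gamma(X),
\]
which vanishes unless the sample leaves its cube. For $c\in S$ put
\[
j_\Gamma(c)=h^{-1}\|\nabla(c-c^\Gamma)\|_{\infty,\Gamma^*},\qquad j(c)^2=\sum_\Gamma|\Gamma|\,j_\Gamma(c)^2.
\]
For a face $F$ of $\Gamma$, let $\nu$ be the outer normal and $\Gamma'$ the cube across $F$. Put $\jump v=v^{\Gamma'}-v^\Gamma$ and $m_F(x)=E(\nu\cdot\sigma(x)\zeta)_+$. By symmetry of $\zeta$, the function $m_F$ is the same from both sides. By ellipticity, $m_F\geq1/C$.

\begin{lem}\label{lem:layer}
Let $v\in V$ and $c\in S$. For $k=1,2$,
\begin{equation}\label{eq:size}
\tn{Jv}_k\lesssim\varepsilon^{1/k}\|v\|,\qquad\tn{Jc}_k\lesssim\Delta\,\varepsilon^{1/k-1}j(c).
\end{equation}
If $\|\psi\|_{\infty,\Gamma}+h\|\nabla\psi\|_{\infty,\Gamma}\leq1$, then
\begin{align}
\int_\Gamma\overline{Jv}\,\psi&=\sqrt\Delta\sum_{F\subset\partial\Gamma}\int_Fm_F\jump v\psi+O\big(r^2\varepsilon^2|\Gamma|\,\|v\|_{\infty,\Gamma^*}\big),\label{eq:loc1}\\
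\int_\Gamma\overline{Jc}\,\psi&=\frac\Delta4\sum_{F\subset\partial\Gamma}\int_F(\nu\cdot a\nu)\jump{\partial_\nu c}\psi+O\big(r^3\varepsilon\Delta|\Gamma|\,j_\Gamma(c)\big).\label{eq:loc2}
\end{align}
\end{lem}

\begin{proof}
The step has length at most $C\sqrt\Delta(1+|\zeta|)$. So, given $\zeta$, the sample leaves $\Gamma$ with probability $O(\varepsilon(1+|\zeta|))$. If it does, then $|Jv|\lesssim\|v\|_{\infty,\Gamma^*}$. Moreover $|Jc|\leq hj_\Gamma(c)|X-U|$, since $c-c^\Gamma$ is Lipschitz and vanishes on $\Gamma$. As $h\sqrt\Delta=\Delta/\varepsilon$, this proves \eqref{eq:size}.

Only points within distance $Cr\sqrt\Delta$ of a face can leave. Those that are this close to two faces form a fraction $O(r^2\varepsilon^2)$ of $\Gamma$, and their contribution fits into the error terms. The same holds for the corresponding parts of the face integrals. Any other point that can leave has the form $x=x'-t\nu$ with $x'\in F$, and it can only enter $\Gamma'$. Its overshoot is
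\[
s=\nu\cdot(X-x')=\sqrt\Delta\,\nu\cdot\sigma(x')\zeta-t+O(r^2\Delta).
\]
We have $\psi(x)=\psi(x')+O(r\varepsilon)$ and
\begin{align*}
Jv&=\mathbf 1_{s>0}\big(\jump v(x')+O(r\varepsilon\|v\|_{\infty,\Gamma^*})\big),\\
Jc&=s_+\big(\jump{\partial_\nu c}(x')+O(r\varepsilon hj_\Gamma(c))\big).
\end{align*}
The last line uses that $c^{\Gamma'}-c^\Gamma$ vanishes on $F$. Integration over $0<t<Cr\sqrt\Delta$ gives
\[
\int P(s>0)\,dt=\sqrt\Delta\,m_F(x')+O(r^2\Delta),\qquad\int Es_+\,dt=\frac\Delta4\,\nu\cdot a(x')\nu+O(r^3\Delta^{3/2}).
\]
Integration over $x'$ yields \eqref{eq:loc1} and \eqref{eq:loc2}.
\end{proof}

Summing \eqref{eq:loc1} over the cubes, and now counting each face once, we obtain for $v,w\in V$
\begin{equation}\label{eq:penalty}
\ip{\overline{Jv}}w=-\sqrt\Delta\sum_F\int_Fm_F\jump v\jump w+O(\delta\varepsilon)\|v\|\|w\|.
\end{equation}
For $c,w\in S$, the two sides of a face contribute $\frac\Delta2\int_F(\nu\cdot a\nu)\jump{\partial_\nu c}w$ in total to \eqref{eq:loc2}. This cancels the face term from integrating $\frac\Delta2(a:\nabla^2c)w$ by parts on both cubes, because tangential derivatives of $c$ do not jump. Thus
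\begin{equation}\label{eq:galerkin}
\ip{\overline{Jc}+\tfrac\Delta2a:\nabla^2c}w=-\tfrac\Delta2\ip{a\nabla c}{\nabla w}+O(\Delta)\big(\delta j(c)+\|\nabla c\|\big)\|w\|.
\end{equation}

\section{Proof of Theorem \ref{thm:conv}}\label{sec:conv}

The assumptions of the theorem are in force. Define $A:S\to S$ by
\[
\ip{Ac}w=\ip{a\nabla c}{\nabla w}+\ip cw\quad(w\in S),\qquad\|c\|_A^2=\ip{Ac}c.
\]
Then $\|c\|_A\leq\|Ac\|\lesssim h^{-1}\|c\|_A\lesssim h^{-2}\|c\|$. Conformity enters through the following finite element facts.

\begin{lem}\label{lem:fem}
\begin{enumerate}
\item[(i)] If $d\in V$ is orthogonal to $S$, then $\|d\|^2\lesssim h\sum_F\int_F\jump d^2$.
\item[(ii)] There is a linear map $\mathcal I:C^{Q+1}(\T)\to S$ with
\[
\|\nabla^k(w-(\mathcal Iw)^\Gamma)\|_{\infty,\Gamma^*}\lesssim h^{Q+1-k}\|w\|_{C^{Q+1}},\qquad k=0,1,2.
\]
In particular, $j(\mathcal Iw)\lesssim h^{Q-1}\|w\|_{C^{Q+1}}$.
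\item[(iii)] For $v\in H^1$ there is $v_h\in S$ with $h^{-1}\|v-v_h\|+\|v_h\|_A\lesssim\|v\|_{H^1}$. If $v\in H^2$, then also $\|v-v_h\|_{H^1}\lesssim h\|v\|_{H^2}$.
\item[(iv)] For $c\in S$, $\|\nabla^2c\|+j(c)\lesssim\|Ac\|$.
\end{enumerate}
\end{lem}

\begin{proof}
On $[-1,1]$ let $\varphi_0=(1-x)/2$, $\varphi_1=(1+x)/2$, and $\varphi_k=\Le_k-\Le_{k-2}$ for $k\geq2$. By conformity, the products $\varphi_{j_1}\otimes\dots\otimes\varphi_{j_D}$, $j\in\Lambda$, form a basis of $\PP$, and $\Lambda$ is invariant under changing an entry $0$ into $1$ or back.

On a face orthogonal to the $k$th axis, the trace from one side involves only coefficients with $j_k=1$, and the trace from the other side only those with $j_k=0$. Matching these splits all coefficients of $v\in V$ into classes of at most $2^D$ elements. Differences of matched coefficients are the coefficients of the jumps. Replacing every coefficient by its class average therefore gives an element of $S$. Its distance from $v$ on a cube is controlled by the jumps on nearby faces. This proves (i). For (ii), apply this averaging to the Taylor polynomials of degree $Q$ at the centers of the cubes.

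The space $S$ contains the continuous piecewise multilinear functions. So (iii) follows from the standard estimates for the multilinear interpolant of local averages, cf.\ \cite{Cl}.

For (iv), let $v$ solve $v-\operatorname{div}(a\nabla v)=Ac$. Elliptic regularity gives $\|v\|_{H^2}\lesssim\|Ac\|$. Since $c$ is the Galerkin approximation of $v$, part (iii) gives $\|v-c\|_{H^1}\lesssim h\|Ac\|$. Let $\mu_\Gamma$ be the mean of $\nabla v$ on $\Gamma^*$. By Poincar\'e's inequality,
\[
\sum_\Gamma\|\nabla c-\mu_\Gamma\|^2_{L^2(\Gamma^*)}\lesssim h^2\|Ac\|^2.
\]
Inverse estimates on the cubes that make up $\Gamma^*$ finish the proof.
\end{proof}

\begin{lem}\label{lem:cordes}
There is $\kappa_0\in(0,\frac12)$ such that Assumption \ref{ass:hess} implies the following for some $\alpha>0$. Let $c\in S$, let $z$ be any measurable function of $x$, and let $\Theta=f(t,\cdot,z+(0,0,\sigma^\top\nabla^2c\,\sigma))-f(t,\cdot,z)$. Then
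\[
\ip\Theta{Ac}\leq(\tfrac12-\alpha)\|Ac\|^2+C\|c\|_A\|Ac\|.
\]
\end{lem}

\begin{proof}
In case (a), Lemma \ref{lem:fem}(iv) gives $\|\Theta\|\leq C\kappa_0\|Ac\|$, and we choose $\kappa_0$ with $C\kappa_0\leq\frac14$.

In case (b), let $A_0=A-I$. Since $|\ip\Theta c|\lesssim\|Ac\|\|c\|$ and $\|A_0c\|\leq\|Ac\|$, it suffices to show
\begin{equation}\label{eq:goal}
\ip\Theta{A_0c}\leq\tfrac12\big(\kappa C_Q+\tfrac12\beta(C_Q-1)\big)\|A_0c\|^2.
\end{equation}
First let $D=1$, and rescale a cell to $[-1,1]$. The polynomial $A_0c+c''$ is orthogonal to $(1-x^2)p$ whenever $\deg p\leq Q-2$. Hence it lies in the span of $\Le_Q'$ and $\Le_{Q+1}'$. Thus $-c''=\mathsf TA_0c$, where $\mathsf T$ projects along this span onto the polynomials of degree at most $Q-2$.

On each parity class, the kernel of $\mathsf T$ is spanned by one $\Le_k'$ with $k\in\{Q,Q+1\}$, and the range is the orthogonal complement of $\Le_{k-1}$. The squared norm of $\mathsf T$ on this class is therefore at most
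\[
\frac{\int(\Le_k')^2\int\Le_{k-1}^2}{(\int\Le_k'\Le_{k-1})^2}=\frac{k(k+1)}{2(2k-1)}\leq C_Q^2.
\]
In a suitable orthonormal basis, $\mathsf T$ consists of diagonal entries $0$ and $1$ and of blocks $\big(\begin{smallmatrix}1&s\\0&0\end{smallmatrix}\big)$ with $1+s^2\leq C_Q^2$. So its symmetric part is at least $(1-C_Q)/2$. We obtain
\[
\|c''\|\leq C_Q\|A_0c\|,\qquad\ip{c''}{A_0c}\leq\tfrac12(C_Q-1)\|A_0c\|^2,
\]
which proves \eqref{eq:goal}.

For $D\geq2$, the space $S$ is a tensor product. We have $A_0=\sum_kA_k$, where $A_k$ is the one-dimensional operator acting on $x_k$. For $k\neq l$, $\|\partial_k\partial_lc\|^2=\ip{A_kc}{A_lc}$. Together with $\|\partial_k^2c\|\leq C_Q\|A_kc\|$, this gives $\|\nabla^2c\|\leq C_Q\|A_0c\|$. As $\beta=0$, \eqref{eq:goal} follows.
\end{proof}

We will use three consequences of Taylor's formula. They hold on $\Gamma$, with norms taken over $\Gamma^*$, because $\zeta$ is symmetric and its moments are Gaussian up to $O(\Delta^2)$:
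\begin{gather}
\Delta^{-1}|Z^0v-v|+|Zv|\lesssim\|v\|_{C^2},\qquad|Z^1v|\lesssim\|\nabla v\|_\infty,\label{eq:T0}\\
|\Delta^{-1}(Z^0v-v)-\mathcal Lv|+|Zv-\mathcal Dv|\lesssim\Delta^{k/2}\|v\|_{C^{2+k}},\qquad k=1,2.\label{eq:T1}
\end{gather}

The main step is to compare the algorithm with an arbitrary smooth function.

\begin{prop}\label{prop:stab}
Let $w$, which may depend on $N$, have norm at most $M$ in $C^2([0,T];C^{Q+2})$. Put $w_i=w(t_i)$ and $\res_i=(\Phi_iw_i-w_{i-1})/\Delta$. Then, with a constant independent of $w$,
\begin{align*}
&\max_{1\leq i\leq N}E\big[\|\hat y_{i-1}-w_{i-1}\|^2+\|\hat z^1_{i-1}-Z^1w_i\|^2\big]+\Delta\sum_{i=1}^NE\|\hat z^2_{i-1}-Z^2w_i\|^2\\
&\qquad\lesssim\|g-w_N\|_{H^1}^2+\Delta\sum_{i=1}^N\|\res_i\|^2+M^2\big(h^{2(Q-1)}+\Delta^{\rho-2}\big).
\end{align*}
\end{prop}

\begin{proof}
Define $p_0$ by one additional regression of $\hat y_0$. Let $q_i=\mathcal Iw_i$ and decompose
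\[
e_i=p_i-q_i=c_i+d_i,\qquad c_i\in S,\quad d_i\perp S.
\]
Put $s_i=\|\res_i\|+M(h^{Q-1}+\Delta^{\rho/2-1})$. In Steps 1--3 we condition on $p_i$, drop the index $i$, and mark the index $i-1$ by a prime. We abbreviate
\[
B=\varepsilon\|d\|+\Delta(\|Ac\|+s).
\]

\emph{Step 1: The increment.} Define $\Psi$ by $\Phi p-\Phi q=e+\Delta\Psi$. The regression reproduces $e^\Gamma+q'^\Gamma$ unless it is truncated. Therefore
\begin{equation}\label{eq:incr}
\xi:=e'-e=\hat R\phi-\mathbf 1_{\rm trunc}\,(e+q'),\qquad\phi=Jd+Jc+\Delta\Psi(X)+\phi_0,
\end{equation}
where $\phi_0=(\Phi q-q')(X)+Jq'$ and $\mathbf 1_{\rm trunc}$ indicates the truncated cubes. By \eqref{eq:T0} and Lemma \ref{lem:fem}(ii),
\[
\Phi q-q'=\Delta\res+(\mathcal I-I)(w_i-w_{i-1})+O(M\Delta h^{Q-1}).
\]
Hence $\|\Phi q-q'\|\lesssim\Delta s$. Also $j(q')\lesssim s$. So \eqref{eq:cov} and \eqref{eq:size} give $\tn{\phi_0}_k\lesssim\Delta\varepsilon^{1/k-1}s$.

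Next, $\Psi=\Delta^{-1}(Z^0e-e)+f(Zq+Ze)-f(Zq)$. Apply \eqref{eq:T0} to $d$, and \eqref{eq:T1} with $k=1$ to $c$. With Lemma \ref{lem:fem}(iv) and inverse estimates, we get
\begin{equation}\label{eq:psi}
\|\Psi-\tfrac12a:\nabla^2c-\Theta\|\lesssim\|c\|_A+\varepsilon\|Ac\|+h^{-2}\|d\|,
\end{equation}
where $\Theta$ is as in Lemma \ref{lem:cordes} with $z=Zq$. In particular $\Delta\|\Psi\|\lesssim\varepsilon^2\|d\|+\Delta\|Ac\|$. Altogether,
\[
\tn\phi_1\lesssim B,\qquad\tn\phi_2^2\lesssim B^2/\varepsilon.
\]
The truncation term in \eqref{eq:incr} has second moment $O(\Delta^\rho(\|e\|+M)^2)=O(B^2)$. Its mean has norm $O(\Delta^\rho(\|e\|+M))=O(\delta B)$. Lemma \ref{lem:reg} now yields
\begin{equation}\label{eq:moments}
\|E\xi-\Pi_V\overline\phi\|\lesssim\delta B,\qquad E\|\xi\|^2\lesssim\delta B^2/\varepsilon.
\end{equation}

\emph{Step 2: Two energy inequalities.} We first test $E\xi$ with the continuous function $Ac$. In \eqref{eq:penalty} with $v=d$ and $w=Ac$, the leading term vanishes. Combining \eqref{eq:cov}, \eqref{eq:galerkin}, \eqref{eq:psi}, \eqref{eq:moments} and Lemma \ref{lem:cordes}, we find
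\[
\ip{E\xi}{Ac}\leq-\alpha\Delta\|Ac\|^2+C\big(\delta B+\Delta\|c\|_A+\Delta s\big)\|Ac\|.
\]
Moreover, $E\|c'\|_A^2\leq\|c\|_A^2+2\ip{E\xi}{Ac}+Ch^{-2}E\|\xi\|^2$. Since $\Delta^2/(\varepsilon h^2)=\varepsilon\Delta$ and $\delta\to0$, Young's inequality gives
\begin{equation}\label{eq:en1}
\begin{split}
E\|c'\|_A^2\leq{}&(1+C\Delta)\|c\|_A^2-\alpha\Delta\|Ac\|^2+C\Delta s^2\\
&+C\delta\varepsilon\|d\|\|Ac\|+C\delta\varepsilon h^{-2}\|d\|^2.
\end{split}
\end{equation}
Now we test with $d$. By \eqref{eq:penalty} and Lemma \ref{lem:fem}(i), $\ip{\overline{Jd}}d\leq-4c_0\varepsilon\|d\|^2$ for some $c_0>0$. All other contributions to $\ip{E\xi}d$ are at most $C(\delta\varepsilon\|d\|+\Delta\|Ac\|+\Delta s)\|d\|$. Inserting this into $E\|d'\|^2\leq\|d\|^2+2\ip{E\xi}d+E\|\xi\|^2$ gives
\begin{equation}\label{eq:en2}
E\|d'\|^2\leq(1-4c_0\varepsilon)\|d\|^2+C_1\Delta^2\varepsilon^{-1}\big(\|Ac\|^2+s^2\big).
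\end{equation}

\emph{Step 3: A Lyapunov function with a growing weight.} To absorb the mixed term in \eqref{eq:en1} at every step, $h^{-2}\|d\|^2$ needs a weight of order $1/\varepsilon$. Using this weight from the start would inflate the initial error, so we let it grow. With $n=N-i$ and $\lambda_0=\alpha/(4C_1)$, set
\[
\lambda_n=\lambda_0\min\{(1+c_0\varepsilon)^n,\varepsilon^{-1}\},\qquad\mathcal V_i=\|c_i\|_A^2+\lambda_nh^{-2}\|d_i\|^2.
\]
Add $\lambda_{n+1}h^{-2}$ times \eqref{eq:en2} to \eqref{eq:en1}. We have
\[
\lambda_{n+1}(1-4c_0\varepsilon)\leq\lambda_n(1-3c_0\varepsilon),\qquad C_1\lambda_{n+1}h^{-2}\Delta^2\varepsilon^{-1}\leq\tfrac\alpha4\Delta.
\]
The second line of \eqref{eq:en1} is at most
\[
2c_0\varepsilon\lambda_nh^{-2}\|d\|^2+C\delta^2\varepsilon h^2\lambda_n^{-1}\|Ac\|^2.
\]
Use $\lambda_n^{-1}\lesssim\varepsilon+(1+c_0\varepsilon)^{-n}$ and $h\|Ac\|\lesssim\|c\|_A$. The last term is then bounded by $\frac\alpha4\Delta\|Ac\|^2+C\varepsilon(1+c_0\varepsilon)^{-n}\|c\|_A^2$. We arrive at
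\[
E\mathcal V'+\tfrac\alpha2\Delta\|Ac\|^2+c_0\lambda_0\varepsilon h^{-2}\|d\|^2\leq\big(1+C\Delta+C\varepsilon(1+c_0\varepsilon)^{-n}\big)\mathcal V+C\Delta s^2.
\]
The product of the factors on the right over $0\leq n<N$ is bounded. Taking full expectations and applying the discrete Gronwall lemma, we obtain
\begin{equation}\label{eq:gronwall}
\max_iE\mathcal V_i+\sum_{i=1}^NE\big[\Delta\|Ac_i\|^2+\varepsilon h^{-2}\|d_i\|^2\big]\lesssim E\mathcal V_N+\Delta\sum_{i=1}^Ns_i^2.
\end{equation}

\emph{Step 4: Initial error and output.} Let $v=g-w_N$, and take $v_h$ from Lemma \ref{lem:fem}(iii). Then
\[
e_N-v_h=\hat R\big[(v-v_h)(X)+Jv_h+(w_N-q_N^\Gamma)(X)\big]-\mathbf 1_{\rm trunc}\,(v_h+q_N).
\]
Since $j(v_h)\lesssim h^{-1}\|v_h\|_A$, the response in brackets has $\tn\cdot_2$-norm $O(h\|v\|_{H^1}+Mh^{Q+1})$. Hence
\[
E\mathcal V_N\lesssim\|v_h\|_A^2+h^{-2}E\|e_N-v_h\|^2\lesssim\|v\|_{H^1}^2+M^2(h^{2Q}+\Delta^{\rho-1}).
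\]
Finally, by \eqref{eq:T0},
\begin{gather*}
\|\Phi_ip_i-\Phi_iq_i\|^2+\|Z^1e_i\|^2\lesssim\mathcal V_i,\\
\Delta\|Z^2e_i\|^2\lesssim\Delta\|Ac_i\|^2+\varepsilon^2h^{-2}\|d_i\|^2,\\
|\Phi_iq_i-\Phi_iw_i|+|Z(q_i-w_i)|\lesssim Mh^{Q-1}.
\end{gather*}
As $\Phi_iw_i=w_{i-1}+\Delta\res_i$, the claim follows from \eqref{eq:gronwall}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
For $w$ as above, let $\mathcal R(w)=\partial_tw+\mathcal Lw+f(\cdot,\cdot,\mathcal Dw)$. By \eqref{eq:T1},
\[
\res_i=\mathcal R(w)(t_{i-1})+O(M\Delta),\qquad Zw_i=\mathcal Dw(t_{i-1})+O(M\Delta).
\]
Taking $w=u$ in Proposition \ref{prop:stab} proves (ii).

For (i), recall that smooth functions are dense in $\mathcal W$ and that $\mathcal W$ embeds continuously into $C([0,T];H^1)$. Fix a smooth $w$. The function $\mathcal R(w)$ is continuous, so $\Delta\sum_i\|\res_i\|^2$ converges to $\int_0^T\|\mathcal R(w)\|^2dt$. This integral is $O(\|w-u\|_{\mathcal W}^2)$, because $\mathcal R(u)=0$ and $f$ is Lipschitz. Proposition \ref{prop:stab} gives $\limsup_N\mathcal E(u)\lesssim\|w-u\|_{\mathcal W}$, which can be made arbitrarily small.

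For $D=1$ we have $\|\Phi_ip_i-\Phi_iq_i\|_\infty\lesssim\|e_i\|_\infty\lesssim\|c_i\|_A+h^{-1/2}\|d_i\|\lesssim\mathcal V_i^{1/2}$. The remaining parts of $\hat y_{i-1}-w_{i-1}$ were bounded pointwise, and $H^1$ embeds into $C(\T)$. This gives the statement on the supremum norm.
\end{proof}

\section{Proof of Theorem \ref{thm:div}}\label{sec:div}

The proof exhibits a feedback loop. The polynomial $x_2^4$ cannot be continued continuously with a slowly varying amplitude in the direction $x_1$, because $x_1x_2^4\notin\PP$. A small jump therefore persists. Through the bias of least squares, it excites a continuous mode that is odd in $x_1$. The correlation $\varrho$ and the bias then feed this mode back into $x_2^4$.

Put $n=L-1$. We call a quantity \emph{negligible} if it is $O(n^{-k})$, where $k$ can be made as large as needed by decreasing the constant $c$ in the theorem. Examples are $r^3\varepsilon$, $h$ and $e^{-L/C}$. We rescale every square to $[-1,1]^2$, allow complex coefficients, and identify elements of $\PP$ with their coefficient vectors. In this section, inner products $\ip\cdot\cdot$ and means $\langle\cdot\rangle$ refer to the uniform distribution on the square or on $[-1,1]$. Inner products are linear in the first argument.

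\subsection{The bias of least squares}

Let $K(x,y)=\eta(x)^\top\eta(y)$ and $H=n^{-1}\sum_{l=2}^L\eta(U_l)\eta(U_l)^\top$. Let $E_0$ be the expectation conditional on the event $\|H-I\|_2\leq(1-\tau)/2$. This event has probability $1-O(e^{-L/C})$ and excludes truncation. Define
\[
k(x)=E_0\big[(H+n^{-1}\eta(x)\eta(x)^\top)^{-1}\eta(x)\big],\qquad\GG w(x)=k(x)^\top w.
\]
Conditioning on the first sample, as in Lemma \ref{lem:reg}, shows that on each square
\begin{equation}\label{eq:kernel}
E\hat R\phi=\tfrac LnE[\phi\,k(U)]+\text{negligible}\cdot E|\phi|.
\end{equation}
The function $k$ is bounded and Lipschitz, uniformly in $n$. The map $\GG$ commutes with both coordinate reflections.

Let $\mathcal Kw$ be the orthogonal projection of $K(x,x)w(x)$ onto $\PP$, and let $\mathcal Cw(x)=E[K(x,U)^3w(U)]$.

\begin{lem}\label{lem:bias}
There are a real symmetric matrix $\Sigma=I+n^{-1}(\mathcal K-I)+O(n^{-3/2})$ and a real function $\varpi=1+O(n^{-1})$, even in each variable, such that uniformly on the square
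\[
\GG w=\varpi\,\Sigma w-n^{-2}\mathcal Cw+O(n^{-5/2}|w|).
\]
\end{lem}

\begin{proof}
Write $\eta=\eta(x)$, $W=H-I$, $\Sigma=E_0H^{-1}$ and $s=(1+n^{-1}\eta^\top H^{-1}\eta)^{-1}$. The Sherman--Morrison formula gives
\[
k(x)=E_0[sH^{-1}\eta]=(E_0s)\,\Sigma\eta+\operatorname{Cov}_0(s,H^{-1}\eta).
\]
Expand in $W$, using $EW=0$, $EW^2=n^{-1}(\mathcal K-I)$ and $E\|W\|_2^p=O(n^{-p/2})$. This gives the formula for $\Sigma$, and
\begin{align*}
\operatorname{Cov}_0(s,H^{-1}\eta)&=-n^{-1}E[(\eta^\top W\eta)W\eta]+O(n^{-5/2})\\
&=-n^{-2}\big(E[K(x,U)^3\eta(U)]-K(x,x)\eta\big)+O(n^{-5/2}).
\end{align*}
Take $\varpi(x)=E_0s+n^{-2}K(x,x)$.
\end{proof}

\subsection{Reduction to continuous modes}

Since $f=0$ and the samples are fresh, $Ep_{i-1}$ is a linear, translation invariant function of $Ep_i$. Consider the wave that equals $e^{\ii j\cdot\theta}v$ on the square with index $j\in\mathbb Z^2$, where $v\in\PP$ and $\theta\in(2\pi h/\ell)\mathbb Z^2$. One step maps it to the wave with amplitude
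\[
Mv=(1-\pi_\Delta)Z^0v+E\hat RJ(Z^0v).
\]
We take $\theta=(\varepsilon t,2\vartheta)$ with $|t|\leq2n^4$, and let $\vartheta$ tend to a small positive number that is fixed later. For a function on the closed square, define the pair of jumps
\[
\mathcal Bv=\big(v(1,\cdot)-v(-1,\cdot),\ e^{-\ii\vartheta}v(\cdot,1)-e^{\ii\vartheta}v(\cdot,-1)\big).
\]
The kernel $\NN$ of $\mathcal B$ in $\PP$ consists of the amplitudes of continuous waves for $t=0$. Let $S_k$ be the space of univariate polynomials of degree at most $k$ with $p(1)=e^{2\ii\vartheta}p(-1)$, and put $\varphi_k=\Le_k-\Le_{k-2}$. Expanding in the basis $1,\Le_1,\Le_2,\varphi_3,\Le_4$ for the variable $x_1$ gives the orthogonal decomposition
\begin{equation}\label{eq:N}
\NN=(1\otimes S_4)\oplus(\Le_2\otimes S_2)\oplus\mathbb Cv_*,\qquad v_*=\varphi_3(x_1)(\cos\vartheta+\ii x_2\sin\vartheta).
\end{equation}
Thus $\dim\NN=7$, and the elements of $\NN$ that are odd in $x_1$ are the multiples of $v_*$.

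With $m=(L/n)(2\pi)^{-1/2}$, define $\JJ:\PP\to\PP$ and $\mathcal T:\NN\to\PP$ by
\[
\ip{\JJ v}w=-m\ip{\mathcal Bv}{\mathcal B\GG w},\qquad\ip{\mathcal Tv}w=\ii m\ip{(v(1,\cdot),0)}{\mathcal B\GG w}.
\]

\begin{lem}\label{lem:symbol}
On $\PP$ we have $M=I+\varepsilon(\JJ+\text{negligible})$. On $\NN$ we have
\[
M=I+\varepsilon^2\big(t\mathcal T+\mathcal A+4\varrho\,\partial_1\partial_2+\text{negligible}\big),
\]
where $\mathcal A:\NN\to\PP$ is bounded uniformly in $n$ and commutes with the reflection in $x_1$.
\end{lem}

\begin{proof}
In the rescaled variables, $Z^0=I+\varepsilon^2(2a:\nabla^2+\text{negligible})$. Also, $\pi_\Delta/\varepsilon^2=O(h^2)$ is negligible, and $m_F=(2\pi)^{-1/2}$ up to a negligible error. The first claim follows from \eqref{eq:kernel} and \eqref{eq:loc1} by adding the contributions of opposite sides.

For $v\in\NN$, split $Jv$ into its value for $t=0$ and a remainder. The first part belongs to a continuous wave, so \eqref{eq:loc2} applies. The resulting side integrals involve only $a_{11}=a_{22}=1$, and hence commute with the reflection. Together with $2(\partial_1^2+\partial_2^2)$, they define $\mathcal A$.

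The remainder is nonzero only for samples that leave to the right or to the left. There it equals $e^{\pm\ii\varepsilon t}-1$ times the value of the continuous wave. The computation leading to \eqref{eq:loc1} shows that it contributes $\varepsilon^2(t\mathcal T+\text{negligible})v$. Finally, $E\hat RJ(Z^0v-v)=O(\varepsilon^3|v|)$.
\end{proof}

The map $\JJ$ vanishes on $\NN$, and $\JJ+m\mathcal B^*\mathcal B\to0$ by Lemma \ref{lem:bias}. For large $n$, therefore, $\PP=\NN\oplus\JJ\PP$, and $\JJ$ has a uniformly bounded inverse on $\JJ\PP$. Let $P$ be the projection onto $\NN$ along $\JJ\PP$, and let $P_0$ be the orthogonal projection onto $\NN$. Then $P-P_0\to0$, and $P$ commutes with the reflection in $x_1$. Since $\mathcal Tv$ is odd in $x_1$, there is a linear functional $\omega$ on $\NN$ with
\[
P\mathcal Tv=\omega(v)\,v_*.
\]
Note that $\omega(v_*)=0$, because $v_*(1,\cdot)=0$. The next lemma shows that the feedback loop is closed.

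\begin{lem}\label{lem:loop}
If the limit of $\vartheta$ is a sufficiently small positive number, then $n^3\operatorname{Re}\omega(P\partial_1\partial_2v_*)$ has a nonzero limit.
\end{lem}

\begin{proof}
If the trace $p=v(1,\cdot)$ has degree at most three, then $x_1p(x_2)\in\PP$. Since $p\in S_3$, we have $\mathcal B(x_1p)=(2p,0)$. Hence $\mathcal Tv\in\JJ\PP$ and $\omega(v)=0$. It follows that
\[
\omega(v)=\omega(1\otimes\varphi_4)\,c_4(v),
\]
where $c_4(v)$ is the coefficient of $\Le_4$ in $v(1,\cdot)$. We compute the two factors for $v=P\partial_1\partial_2v_*$.

\emph{Step 1: The first factor.} Let $\psi=P^*v_*$, so that $\psi-v_*\to0$. As $\psi\perp\JJ\PP$, the pair $\Xi=\mathcal B\GG\psi$ is orthogonal to $\mathcal B\PP$. Because $\varpi$ is even in each variable, Lemma \ref{lem:bias} gives
\[
\Xi=\varpi\,\mathcal B\Sigma\psi-n^{-2}\mathcal B\mathcal C\psi+O(n^{-5/2}).
\]
Testing with $\mathcal B\Sigma\psi$ shows $\mathcal B\Sigma\psi=O(n^{-2})$. Now apply the orthogonal projection $\Pi^\perp$ onto $(\mathcal B\PP)^\perp$. It fixes $\Xi$ and maps the first term to $O(n^{-3})$. Since $\omega(v)\|v_*\|^2=\ip{\mathcal Tv}\psi$, we obtain
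\begin{equation}\label{eq:F1}
\omega(1\otimes\varphi_4)=-\frac{\ii m\,(F_1(\vartheta)+o(1))}{n^2\|v_*\|^2},\qquad F_1(\vartheta)=\ip{\Pi^\perp(\varphi_4,0)}{\mathcal B\mathcal Cv_*}.
\end{equation}

We determine the limit of $F_1$ as $\vartheta\downarrow0$. The images under $\mathcal B$ of polynomials even in $x_1$ are orthogonal to $(\varphi_4,0)$ and to the images of the odd ones. So only the odd ones matter. On these, $\mathcal B$ has the one-dimensional kernel $\mathbb Cv_*$ for every $\vartheta$, including $\vartheta=0$. Their image thus depends continuously on $\vartheta$. At $\vartheta=0$ it contains $(\Le_2,0)$ and is orthogonal to $(\Le_4,0)$. Consequently,
\[
F_1(0+)=2\ip{\Le_4}{\mathcal C(\varphi_3\otimes1)(1,\cdot)}.
\]
Put $\mathsf k_j=\sum_{l\leq j}(2l+1)\Le_l$. Then $K((1,x),y)=\sum_{j\leq4}(2j+1)\Le_j(x)\Le_j(y_2)\mathsf k_{4-j}(y_1)$, and so
\begin{align*}
\tfrac12F_1(0+)=\sum_{j,k,l\leq4}&(2j+1)(2k+1)(2l+1)\\
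&\times\langle\Le_4\Le_j\Le_k\Le_l\rangle\,\langle\Le_j\Le_k\Le_l\rangle\,\langle\varphi_3\,\mathsf k_{4-j}\mathsf k_{4-k}\mathsf k_{4-l}\rangle.
\end{align*}
We use Gasper's theorem \cite{Ga}: if $\alpha\geq\beta>-1$ and $\alpha+\beta+1\geq0$, then a product of Jacobi polynomials $P_j^{(\alpha,\beta)}$ is a nonnegative combination of such polynomials. With $\alpha=\beta=0$, the first two means are nonnegative. The $\mathsf k_j$ are positive multiples of $P_j^{(1,0)}$, which are orthogonal for the weight $1-y$. Moreover,
\[
\varphi_3(y)=-(1-y)\big(\tfrac12\mathsf k_1(y)+\tfrac13\mathsf k_2(y)\big).
\]
Hence the third mean is nonpositive. For $(j,k,l)=(4,4,2)$ the first two means are positive and the third equals $-1$. Therefore $F_1(0+)<0$.

\emph{Step 2: The second factor.} For $w\in\NN$, Lemma \ref{lem:bias} gives $\mathcal B\GG\Sigma^{-1}w=O(n^{-2}|w|)$. Thus $P_0\Sigma^{-1}(I-P)=O(n^{-2})$. Inserting the expansion of $\Sigma$ yields
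\begin{equation}\label{eq:P}
P=P_0-n^{-1}P_0\mathcal K(I-P_0)+O(n^{-3/2}).
\end{equation}
Let $\mathsf o_k$ and $\mathsf e_k$ be the odd and even parts of $\mathsf k_k$. Among the polynomials of degree at most $k$, the orthogonal complement of $S_k$ is spanned by $\mathsf r_k=\mathsf o_k\cos\vartheta+\ii\,\mathsf e_k\sin\vartheta$. We have $\partial_1\partial_2v_*=5\ii\sin\vartheta\,(\Le_2\otimes1)$. By \eqref{eq:N},
\[
c_4(P_0(\Le_2\otimes1))=0,\qquad(I-P_0)(\Le_2\otimes1)=-\frac{\ii\sin\vartheta}{\|\mathsf r_2\|^2}\,\Le_2\otimes\mathsf r_2.
\]
The mean of $\Le_2(x_1)K(x,x)$ over $x_1$ is
\[
\mu(x_2)=\sum_{j\leq4}\mu_{4-j}(2j+1)\Le_j(x_2)^2,\qquad\mu_k=\sum_{l\leq k}(2l+1)\langle\Le_2\Le_l^2\rangle,
\]
and $0=\mu_0<\mu_1<\dots<\mu_4$. The component of $P_0\mathcal K(\Le_2\otimes\mathsf r_2)$ in $1\otimes S_4$ is the projection of $\mu\mathsf r_2$ onto $S_4$. Its $\Le_4$-coefficient is
\[
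9\Big(\ip{\mu\mathsf r_2}{\Le_4}-\frac{\ip{\mu\mathsf r_2}{\mathsf r_4}\ip{\mathsf r_4}{\Le_4}}{\|\mathsf r_4\|^2}\Big)=9\ii\sin\vartheta\,F_2(\vartheta),
\]
where
\[
F_2(\vartheta)=\langle\mu\mathsf e_2\Le_4\rangle-\frac{\langle\mu\mathsf o_2\mathsf o_4\rangle\cos^2\vartheta+\langle\mu\mathsf e_2\mathsf e_4\rangle\sin^2\vartheta}{10\cos^2\vartheta+15\sin^2\vartheta}.
\]
By \eqref{eq:P},
\begin{equation}\label{eq:F2}
c_4(P\partial_1\partial_2v_*)=-\frac{45\,\ii\sin^3\vartheta\,(F_2(\vartheta)+o(1))}{n\|\mathsf r_2\|^2}.
\end{equation}
Now $F_2(0)=\langle\mu\mathsf q\rangle$ with
\[
\mathsf q=\mathsf e_2\Le_4-\tfrac1{10}\mathsf o_2\mathsf o_4=-\tfrac3{10}-\tfrac1{14}\Le_2+\tfrac{423}{385}\Le_4+\tfrac{25}{11}\Le_6.
\]
For $j=0,1,2$, the numbers $(2j+1)\langle\Le_j^2\mathsf q\rangle$ are $-\frac3{10}$, $-\frac{23}{70}$ and $-\frac1{154}$. For $j=3$ we get
\[
-\tfrac3{10}-\tfrac1{14}\cdot\tfrac4{15}+\tfrac{423}{385}\cdot\tfrac2{11}+\tfrac{25}{11}\cdot\tfrac{100}{429}<\tfrac12.
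\]
Hence $F_2(0)\leq\mu_1(-\frac3{10}-\frac{23}{70}+\frac12)<0$.

By \eqref{eq:F1} and \eqref{eq:F2}, $n^3\omega(P\partial_1\partial_2v_*)$ converges to a negative multiple of $F_1F_2$, evaluated at the limit of $\vartheta$. If that limit is small, the real part of $F_1F_2$ is positive.
\end{proof}

\subsection{The unstable eigenvalue}

\begin{proof}[Proof of Theorem \ref{thm:div}]
Consider on $\NN$ the map $R=P(t\mathcal T+\mathcal A+4\varrho\,\partial_1\partial_2)$. The map $P\mathcal T$ has range in $\mathbb Cv_*$ and square zero. Also, $P\mathcal Av_*$ is odd in $x_1$, hence a multiple of $v_*$. Therefore
\[
\tr R=O(1),\qquad\tr R^2=8\varrho\,t\,\omega(P\partial_1\partial_2v_*)+O(1).
\]
The admissible values of $t$ have spacing $O(h/\varepsilon)$, which tends to zero because $\gamma>\frac14$. Those of $\vartheta$ have spacing $O(h)$. By Lemma \ref{lem:loop}, we can thus choose $\vartheta$ and $t=\pm n^4+o(1)$ such that $\operatorname{Re}\tr R^2\geq n/C$.

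The seven eigenvalues of $R$ then satisfy $\sum(\operatorname{Re}\lambda)^2\geq n/C$ and $\sum\operatorname{Re}\lambda=O(1)$. So one of them, $\lambda_*$, has $\operatorname{Re}\lambda_*\geq\sqrt n/C$.

By Lemma \ref{lem:symbol}, with respect to $\PP=\NN\oplus\JJ\PP$,
\[
\frac{M-I}\varepsilon=\begin{pmatrix}\varepsilon(R+\text{negligible})&\text{negligible}\\O(\varepsilon n^4)&\JJ+\text{negligible}\end{pmatrix}.
\]
Take the Schur complement. For $|\lambda|\leq Cn^4$, the number $1+\varepsilon^2\lambda$ is an eigenvalue of $M$ if and only if $\det(R-\lambda+R_1(\lambda))=0$, where $R_1$ is analytic and negligible. There is a circle around $\lambda_*$ of radius at most $16$ whose distance from all eigenvalues of $R$ is at least one. By Rouch\'e's theorem, the determinant has a zero inside it. Hence $M$ has a unit eigenvector $v$ whose eigenvalue has modulus at least $1+\varepsilon^2\sqrt n/C$. As $N\varepsilon^2=Th^{-2}$ and $n\to\infty$,
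\[
|Z^0M^{N-1}v|\geq\exp(2h^{-2})\quad\text{for large }N.
\]

It remains to excite this mode by smooth data. Fix a smooth $\chi$ with values in $[0,1]$ and compact support in the open square, equal to one outside a sufficiently thin boundary strip. For $v'\in\PP$, take as terminal condition the smooth wave $g_N$ with amplitude $\chi v'$. By \eqref{eq:kernel} and Lemma \ref{lem:bias}, the map from $v'$ to the amplitude of $Ep_N$ is within distance $\frac12$ of the identity. We can therefore choose $|v'|\leq2$ such that this amplitude is $v$. Then $\|g_N\|_{C^k}\leq C_kh^{-k}$ for every $k$, while $\|E\hat y_0\|\geq\exp(2h^{-2})/C$.

Passing to real or imaginary parts, we see that the continuous linear maps $g\mapsto\exp(-h^{-2})E\hat y_0$ from the Fr\'echet space $C^\infty(\T)$ to $L^2(\T)$ are not equicontinuous. By the Banach--Steinhaus theorem, they are unbounded at some $g$.
\end{proof}

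\begin{rem}\label{rem:plane}
For $\gamma>\frac13$, divergence also occurs on $\R^2$ with the same mesh, when $\hat y_i$ is set to zero outside a ball whose radius tends to infinity, as in \cite{BS}. Information travels at most one square per step. So for periodic $g$, during the first $\lfloor1/h\rfloor$ steps, $E\hat y_i$ agrees on a fixed period cell with its periodic counterpart. Over these steps the unstable mode grows by more than $\exp(2\Delta h^{-3})$. The last paragraph of the proof then gives a smooth periodic $g$ for which $\exp(-\Delta h^{-3})\max_i\|E\hat y_i\|$ is unbounded. Since $\Delta h^{-3}\asymp\Delta^{1-3\gamma}$, this growth is superpolynomial. The choice $Q=4$, $\gamma=0.4$ is included.
\end{rem}

\section{Outlook}

The practical conclusion is to use RAWBFST inside a dynamic program with serendipity or tensor product polynomials. The sampling, the SVD truncation and the closed-form expectations need no change.

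Three questions remain open. First, an absorbing boundary creates a boundary layer that the energy of Section \ref{sec:conv} does not control. Second, for degenerate diffusions the jump penalty is much weaker in some directions, and it is unclear whether logarithmic sample sizes still suffice. Third, our counterexample uses the correlation to break a reflection symmetry. Total degree polynomials may therefore still be stable for independent Brownian motions, which would be consistent with the five-dimensional experiment in \cite{BS}.

\end{document}
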